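# A SHARP LIMIT ON PERFECT SIMULATION OF MATÉRN TYPE III TIME MARKS WHEN OVERLAPS ARE SMALL

Claude

*Autonomous unpublished manuscript*

**Abstract**

Huber and Wolpert approximate the Matérn Type III likelihood by drawing the unobserved time marks with a bounding chain. This paper finds the intensity at which that method breaks down, for data drawn from the model itself, when the exclusion regions of the points overlap little and the window is not too large. This regime includes hard balls in high dimension and weak probabilistic thinning in the plane. Let λ be the mean number of primary points in conflict with a given location. For $\lambda<e^\pi-1\approx22.14$, a perfect sample for $n$ points takes $O(n\log n)$ steps. For $\lambda>e^\pi-1$, the number of steps is exponential in the reciprocal of the overlap, and so exponential in $n$ in the planar example. The lower bound holds for every bounding chain built on a broad class of single-site Metropolis updates, including all independence proposals bounded above and below.

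*Keywords:* Bounding chain; coupling from the past; phase transition; random sequential adsorption.

AMS 2020 Subject Classification: Primary 65C05. Secondary 60G55; 62M30.

## 1. Introduction

Trees, cells and adsorbed molecules often appear one after another, each making it harder for later arrivals to settle nearby. Matérn's Type III process [11] models this by deleting each point of a Poisson process that falls too close to an earlier surviving point. Arrival times are rarely recorded, so the likelihood is an integral over one time mark per point.

Huber and Wolpert [8] estimate this integral from exact draws of the time marks, obtained by combining a bounding chain [6] with read once coupling from the past [17]. On two data sets they found running times nearly linear in the intensity. They suggested that their chain escapes the phase transitions of pair repulsion models, and raised the possibility of speeding it up with better proposals. Later work treated simulation of the process itself [13], and probabilistic thinning and Gibbs sampling [15]. No analysis of the sampler's running time on data from the model seems to be available.

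Here it is shown that the sampler has a sharp phase transition on such data when the overlap δ between exclusion regions is small and the logarithm of the window size is at most a small multiple of $1/\delta$. The critical intensity is $e^\pi-1$ conflicts per location, whatever the geometry. Below it the sampler takes $O(n\log n)$ steps. Above it the sampler takes at least $e^{c/\delta}$ steps, and skewing the proposal by a bounded factor does not help. Hard discs in the plane do not have small overlap and are not covered.

Bounding methods are known to slow down in other models. This has been observed numerically for spin systems [1, 14], and a tight threshold for a class of bounding chains for graph colourings is given in [2]. For the hard core gas, [7] bounds the corresponding "artificial phase transition" from below and estimates it by simulation.

The proofs borrow three ideas: the differential equation method [18], the connection between repulsion and two-cycles of an order-reversing map [4, 9], and contraction in a weighted metric [5]. The main new step is an identity that excludes all two-cycles up to the point of linear instability. This is what makes the two bounds meet.

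Section 2 describes the model and its typical data. Section 3 studies the limiting update and locates the threshold. Section 4 proves the lower and upper bounds. Section 5 applies them to examples, and shows that in the planar example a different method remains fast above the threshold.

## 2. The Matérn III process with small overlaps

Let μ be a finite measure on a complete separable metric space $\mathcal S$, and put $V=\mu(\mathcal S)$. Let $K:\mathcal S^2\to[0,1]$ be symmetric and measurable, with
$$\int K(y,y')\,\mu(dy')=1\quad\text{for all }y .$$
Primary points form a Poisson process on $\mathcal S\times[0,\lambda]$ with intensity $\mu(dy)\,ds$. In order of time, a primary point at $y$ is *seen* with probability $\prod_j(1-K(x_j,y))$, the product being over the earlier seen points. The data are the seen locations $x=(x_1,\dots,x_n)$, without their times or order.

The hard core model of [8] has $K=\mathbf 1\{\mathrm{dist}<R\}$. The measure and the time axis have been rescaled, so that λ is the original intensity times the measure of an $R$-ball. General $K$ gives the probabilistic thinning of [15].

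**Definition 2.1.** Let $I(y,y')=\int K(y,\xi)K(y',\xi)\,\mu(d\xi)$. The model has *overlap at most* δ if
$$I(y,y')\le\delta\ \text{ whenever }K(y,y')<1,\qquad \int K(y,y')I(y,y')\,\mu(dy')\le\delta\ \text{ for all }y. \tag{2.1}$$

This is assumed from now on. The intensity λ is fixed, and $C$ denotes constants depending only on λ. Write
$$k=\log(1+\lambda),\qquad \tau(s)=\log(1+s),\qquad u_*(s)=1/(1+s).$$
The threshold $\lambda=e^\pi-1$ is then $k=\pi$.

### 2.1. Conditional distributions of the time marks

By [8, Theorem 2.1] and [15, Theorem 2], the time marks given $x$ have density
$$h(t\mid x)\propto\exp\Big\{-\int_0^\lambda\!\!\int_{\mathcal S}\prod_{j:\,t_j<s}\big(1-K(x_j,y)\big)\,\mu(dy)\,ds\Big\} \tag{2.2}$$
on $[0,\lambda]^n$. The remaining factor in [15] does not depend on $t$, because $K$ is symmetric.

For an index $i$, form a random set $A$ as follows. Draw $y$ from $K(x_i,y)\mu(dy)$, then include each $j\ne i$ independently with probability $K(x_j,y)$. Let $\langle\cdot\rangle_i$ denote the average over $A$ alone. Then
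$$I_{ij}:=\langle\mathbf 1\{j\in A\}\rangle_i=I(x_i,x_j)\le\delta\qquad(j\neq i),$$
since distinct seen points almost surely have $K(x_i,x_j)<1$. Set $I_{ii}=0$.

Call a measurable $w:[0,\lambda]\to[0,1]$ a *profile*. Let $\nu_w$ be the law on $[0,\lambda]$ with density proportional to $\exp(-\int_0^tw)$. By (2.2), the law of $t_i$ given the other marks is $\nu_w$ for the profile
$$u_i(s;t)=\langle\mathbf 1\{t_j\ge s\text{ for all }j\in A\}\rangle_i .$$
This profile is nonincreasing in $s$, nondecreasing in $t$, and does not involve $t_i$.

If $\#A$ were Poisson with mean $k$ and the marks were independent with law $\nu_w$, the mean of $u_i$ would be
$$\Gamma w(s)=\exp\{-k\,\nu_w[0,s]\}.$$
The map Γ is continuous in the supremum norm, and the functions $\Gamma w$ share a Lipschitz constant. It reverses order, because $d\nu_{w'}/d\nu_w$ is nonincreasing when $w\le w'$. Under $\nu_*:=\nu_{u_*}$ the variable τ is uniform on $[0,k]$, so $\Gamma u_*=u_*$.

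### 2.2. Typical data

**Definition 2.2.** For $0<\varepsilon\le1$, the data are *ε-regular* if $1\le n\le e^{\varepsilon/\delta}$, all $I_{ij}\le\delta$, and for every $i$
$$\sum_{m\ge0}(1+m)\,\big|\langle\mathbf 1\{\#A=m\}\rangle_i-e^{-k}k^m/m!\big|\le\varepsilon . \tag{2.3}$$

Regular data satisfy $|\sum_jI_{ij}-k|\le\varepsilon$, and hence $n\ge(k-\varepsilon)/\delta$.

**Lemma 2.1.** *For each ε there is $c>0$ such that, if $\delta\le c$ and $\log V\le c/\delta$, the data are ε-regular with probability at least $1-e^{-c/\delta}$.*

*Proof.* Allow the primary process one extra point at a fixed location and time. All estimates will be uniform in this point. Apart from it, seen points arrive with intensity $\alpha_{s-}(\xi)\mu(d\xi)ds$, where $\alpha_s(\xi)=\prod_{t_j\le s}(1-K(x_j,\xi))$.

Let $J_y=\{\xi:K(y,\xi)<1\}$. For $0<z\le1$ define
$$b_s(y,y')=\prod_{t_j\le s,\ x_j\in J_y}\big(1-zK(x_j,y')\big),\qquad g^z_s(y)=\int K(y,y')b_s(y,y')\,\mu(dy'),$$
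$$m_s(y)=\int K(y,\xi)\alpha_s(\xi)\,\mu(d\xi),\qquad \Lambda_s(y)=\sum_{t_j\le s,\ x_j\in J_y}I(y,x_j).$$

Fix $2\le r\le1/\delta$ and put $\theta=\sqrt{r\delta}$. A martingale $M$ started at zero, with jumps at most δ in size and predictable variation at most $\lambda\delta$, satisfies
$$\mathrm P(|M_s|\ge a)\le2\exp\{-a^2/(2\delta(a+\lambda))\}$$
by [16, Lemma 2.1]. Its $L^r$ norm is therefore at most $C\theta$.

A seen point at $\xi\in J_y$ lowers $g^z(y)$ by $z\int K(y,y')b(y,y')K(y',\xi)\mu(dy')$. This is at most $I(y,\xi)\le\delta$, and $\int I(y,\xi)\mu(d\xi)=1$, so the martingale bound applies. Extending the compensator from $\xi\in J_y$ to all ξ changes its rate by at most δ, by (2.1). The extra point contributes at most δ. Hence
$$g_s^z(y)=1-z\int_0^s\!\!\int K(y,y')\,b_v(y,y')\,m_v(y')\,\mu(dy')\,dv+R_s,\qquad\|R_s\|_r\le C\theta .$$
Let
$$e(s)=\sup_{y,\ v\le s}\Big\|\int K(y,y')\,|m_v(y')-u_*(v)|\,\mu(dy')\Big\|_r .$$
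Replacing $m_v$ by $u_*(v)$ and applying Gronwall's inequality gives
$$\|g_s^z(y)-(1+s)^{-z}\|_r\le C\Big(\theta+\int_0^se(v)\,dv\Big). \tag{2.4}$$

To bound $e$, note that
$$0\le g_s^1(y')-m_s(y')\le\sum_\xi K(y',\xi)I(y',\xi),$$
with the sum over all primary locations. Integrating against $K(y,y')\mu(dy')$ turns the right side into $\sum_\xi f(\xi)$, where $0\le f\le\delta$ and $\int f\,d\mu\le\delta$ by (2.1). This sum has $L^r$ norm at most $C\theta$. Minkowski's inequality and (2.4) now give $e(s)\le C(\theta+\int_0^se)$, so $e(\lambda)\le C\theta$.

The process $\Lambda_s(y)$ has jumps at most δ, and its compensator has rate within δ of $\int K(y,y')m_s(y')\mu(dy')$. Altogether,
$$\|g_s^z(y)-(1+s)^{-z}\|_r\le C\theta,\qquad\|\Lambda_\lambda(y)-k\|_r\le C\theta . \tag{2.5}$$

For a seen point, $\langle(1-z)^{\#A}\rangle_i$ and $\langle\#A\rangle_i$ differ from $g_\lambda^z(x_i)$ and $\Lambda_\lambda(x_i)$ by at most δ. Only the term $j=i$ can cause a difference.

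There are a finite set of values $z$ and an $\varepsilon'>0$ such that (2.3) holds whenever these averages are within $2\varepsilon'$ of $e^{-kz}$ and $k$. Indeed, convergence of generating functions on a dense set gives convergence in law. Together with convergence of the means, this gives convergence in the norm (2.3), by Scheffé's lemma.

Take $r=c'/\delta$ with $c'$ small. By (2.5) and Markov's inequality, each of these finitely many errors exceeds $\varepsilon'$ with probability at most $e^{-c'/\delta}$. Apply the Mecke formula [10, Theorem 4.1], with the extra point placed at $y$. The expected number of primary locations $y$ at which some error exceeds $\varepsilon'$ is at most a constant times $Ve^{-c'/\delta}$.

Finally, $\mathrm P(n>e^{\varepsilon/\delta})\le\lambda Ve^{-\varepsilon/\delta}$ and $\mathrm P(n=0)=e^{-\lambda V}$. Here $V\geq1/\delta-1$, because $1=\int I(y,\xi)\mu(d\xi)\le\delta V+\delta$. Choosing $c$ small completes the proof. ∎

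**Lemma 2.2.** *For each $\eta\in(0,1)$ there are $\varepsilon_0,c_0>0$ such that the following holds for $\varepsilon_0$-regular data and every $i$. Let $\xi_1,\dots,\xi_n$ be independent with common law $P$.*

*(a) Let $f$ be a measurable function of finite point configurations, with $0\le f\le1+m$ on configurations of size $m$. Let $\bar f$ be its mean under a Poisson process of intensity $kP$. Then*
$$\mathrm P\big(|\langle f((\xi_j)_{j\in A})\rangle_i-\bar f|>\eta\big)\le2e^{-c_0/\delta}.$$

*(b) If $P$ is within η of $\nu_w$ in total variation, then $\|u_i(\cdot\,;\xi)-\Gamma w\|_\infty\le(k+2)\eta$ except with probability $C\eta^{-1}e^{-c_0/\delta}$.*

*Proof.* Choose $m$ with $\sum_{l>m}(1+l)e^{-k}k^l/l!\le\eta/8$, and let $\varepsilon_0=\eta/8$. Put $F=\langle f\,\mathbf 1\{\#A\le m\}\rangle_i$. By (2.3), both $|\langle f\rangle_i-F|$ and $|\mathrm EF-\bar f|$ are at most $\eta/4$.

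Changing $\xi_j$ changes $F$ by at most $d_j=(1+m)I_{ij}$, and $\sum_jd_j^2\le(1+m)^2(k+1)\delta$. The bounded differences inequality [12],
$$\mathrm P(|F-\mathrm EF|>a)\le2\exp\Big(-2a^2\Big/\sum_jd_j^2\Big),$$
gives (a).

For (b), apply (a) to $f=\mathbf 1\{\text{all points}\ge s\}$ on a grid over whose cells $\Gamma w$ varies by at most η. Then use monotonicity in $s$. ∎

## 3. The limiting update

In a bounding chain the lower marks are updated against the upper marks, and conversely. By Lemma 2.2, the natural obstruction to coalescence is a pair of distinct profiles exchanged by Γ.

**Lemma 3.1.** *If $k>\pi$, there are profiles $w^-\le w^+$ with*
$$\Gamma w^+<w^-\le w^+<\Gamma w^-\quad\text{on }(0,\lambda). \tag{3.1}$$

*Proof.* Let $\omega=\pi/k<1$, and choose $b\in(0,1)$ so small that $\omega^2/(1-b\omega)<1-b/2$. The distribution functions $(\tau\pm b\sin\omega\tau)/k$ are those of $\nu_{w^\pm}$, where
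$$w^\pm=u_*\Big(1\pm\frac{b\omega^2\sin\omega\tau}{1\pm b\omega\cos\omega\tau}\Big),\qquad\text{so that}\qquad\Gamma w^\pm=u_*e^{\mp b\sin\omega\tau}.$$
For $\zeta=b\sin\omega\tau\in(0,b]$, the inequalities $e^\zeta>1+\zeta$ and $e^{-\zeta}\le1-(1-b/2)\zeta$ give (3.1). This also shows that $w^\pm$ take values in $[0,1]$. ∎

Lemma 3.1 uses only a small perturbation of $u_*$. For a matching upper bound, pairs far from $u_*$ must be excluded as well.

**Theorem 3.1.** *If $k\le\pi$ and Γ exchanges two profiles, then they are equal.*

*Proof.* Write the profiles as $e^{-N_+}$ and $e^{-N_-}$. The functions $N_\pm$ are smooth, with $N_\pm(0)=0$ and $N_\pm(\lambda)=k$. Their derivatives $p_\pm>0$ satisfy $dp_\pm/ds=-e^{-N_\mp}p_\pm$. Put
$$M=\frac{N_++N_-}2,\qquad D=\frac{N_+-N_-}2,\qquad z=e^M\frac{dM}{ds},\qquad\gamma=\cosh D .$$
Use $M\in[0,k]$ as the independent variable, and let primes denote derivatives in $M$. Then $D(0)=D(k)=0$ and $p_\pm=ze^{-M}(1\pm D')$, so $|D'|<1$. The equations become $(\log p_\pm)'=-e^{\pm D}/z$, or equivalently
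$$D''=-\frac{(1-D'^2)\sinh D}{z},\qquad z'=z-\gamma-\gamma'. \tag{3.2}$$

*Step 1: $z\ge1$ at both ends.* Since $\int_0^ke^Mz^{-1}\,dM=\lambda=\int_0^ke^M\,dM$ and $z-1\ge1-1/z$, it follows that $\int_0^ke^M(z-1)\,dM\ge0$. For $y=z+\gamma-2$, (3.2) gives
$$(e^My)'=2e^M(z-1),\qquad(e^{-M}y)'=-2e^{-M}(\gamma-1)\le0 .$$
Thus $e^ky(k)\ge y(0)\ge e^{-k}y(k)$, which forces $y(k)\ge0$ and $y(0)\ge0$. At both ends $y=z-1$.

*Step 2: an energy inequality.* Define
$$F=\arctan(\sinh D),\qquad a=1-\frac1\gamma,\qquad b=\frac{\gamma'}\gamma=D'\tanh D,\qquad v=\Big(1-\frac z\gamma\Big)_+ .$$
Then $F'=D'/\gamma$ and $\tanh^2D=2a-a^2\ge b^2$. Integration by parts and (3.2) give
$$\int_0^kF'^2=-\int_0^kD''\tanh D=\int_0^k(2a-a^2-b^2)\frac\gamma z\le\int_0^k\frac{2a-a^2-b^2}{1-v}. \tag{3.3}$$

The function $v$ is Lipschitz, takes values in $[0,1)$, and vanishes at both ends by Step 1. Where $v>0$, (3.2) gives $v'=v+(2-v)b$. Consider
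$$2ab\qquad\text{and}\qquad\frac{2vv'}{(1-v)(2-v)}=\frac1{1-v}\Big(\frac{2v^2}{2-v}+2vb\Big).$$
The first is the derivative of a function of γ, and the second is the derivative of a function of $v$. Both therefore integrate to zero.

Add the first to the last integrand in (3.3), and subtract the second. This gives $\int(F'^2-2a)\le\int Q/(1-v)$, where
$$\begin{aligned}Q&=2av-a^2-b^2+2ab(1-v)-2vb-\frac{2v^2}{2-v}\\&=-\big(b-a(1-v)+v\big)^2-\frac{v\,\big(a(2-v)-v\big)^2}{2-v}\ \le\ 0 .\end{aligned}$$
Hence $\int F'^2\le\int2a$.

*Step 3.* Since $\cos F=1/\gamma$, one has $2a=2(1-\cos F)\le F^2$, strictly where $D\ne0$. If $D$ is not identically zero, Wirtinger's inequality gives
$$\int_0^kF'^2<\int_0^kF^2\le\frac{k^2}{\pi^2}\int_0^kF'^2 ,$$
and so $k>\pi$. ∎

**Corollary 3.1.** *Let $w_0^-=0$, $w_0^+=1$ and $w_{m+1}^\pm=\Gamma w_m^\mp$. If $k\le\pi$, both sequences converge uniformly to $u_*$.*

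*Proof.* By induction $w_m^-$ increases, $w_m^+$ decreases, and $w_m^-\le u_*\le w_m^+$. Equicontinuity makes the convergence uniform. The limits are exchanged by Γ, so they coincide by Theorem 3.1. ∎

## 4. Coupling from the past

**Definition 4.1.** A *Metropolis rule* updates one index per step. The sequence of indices is arbitrary, but independent of the other random draws. An update of $i$ draws a fresh variable ω and an independent standard exponential $E$. It forms a proposal $t'=t'(t_i,\omega)$ and a correction $r=r(t_i,\omega)\in[-\infty,\infty]$, and replaces $t_i$ by $t'$ exactly when
$$\int_{t_i}^{t'}w(s)\,ds+r\le E,\qquad\text{where }w=u_i(\cdot\,;t). \tag{4.1}$$
The law of ω and the functions $t'$ and $r$ may depend on $i$ and $x$. For every fixed profile $w$, the move must preserve $\nu_w$.

The rule has *reset probability* ρ if, for each $i$, there is an event for $(\omega,E)$ of probability at least ρ on which $t'$ does not depend on $t_i$ and (4.1) holds for all $t_i$ and all profiles. Such an update is called a *reset*.

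A Metropolis–Hastings move with proposal density $q$ has $r=\log\{q(t_i,t')/q(t',t_i)\}$. An independence proposal has reset probability $e^{-\lambda}\inf q/\sup q$. Any other Metropolis–Hastings move acquires a reset probability when mixed with the uniform move in a fixed proportion.

**Definition 4.2.** A *bounding chain* for a rule is a sequence of product sets $B=\prod_iB_i$, starting from $[0,\lambda]^n$, in which each set contains the image of the previous one under the update. It *coalesces* when it consists of one state.

The rule in [8] chooses indices uniformly, takes $t'$ uniform, and has $r=0$. Let $\phi(t_i,w)$ denote the outcome of (4.1) for this rule. For fixed $(t',E)$, it is nondecreasing in $t_i$ and nonincreasing in $w$. The corresponding bounding chain starts from $t^{\rm lo}=0$ and $t^{\rm hi}=\lambda$ and repeats the following step.

---

**Algorithm 4.1** `Bounding_step`

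*Input:* seen points $x$, bounds $t^{\rm lo}\le t^{\rm hi}$. *Output:* new bounds.

1. **draw** $i$ uniformly, $t'$ uniformly on $[0,\lambda]$, and $E$ standard exponential
2. $t_i^{\rm lo}\leftarrow\phi\big(t_i^{\rm lo},u_i(\cdot\,;t^{\rm hi})\big)$
3. $t_i^{\rm hi}\leftarrow\phi\big(t_i^{\rm hi},u_i(\cdot\,;t^{\rm lo})\big)$

---

For hard cores this has the same transition law as [8, Algorithm 4.5]. There the two upward moves are accepted when a Poisson process avoids two nested regions, whose masses are the integrals in (4.1).

Read once coupling from the past runs blocks of a fixed length $L$, restarting the bounding chain in each, and returns its first sample after two blocks have coalesced [17]. If a block coalesces with probability $P_L$, the expected number of steps is $2L/P_L$.

### 4.1. The lower bound

**Theorem 4.1.** *Let $\lambda>e^\pi-1$ and $\rho>0$. There is $c=c(\lambda,\rho)>0$ such that, if $\delta\le c$ and $\log V\le c/\delta$, data from the model have the following property with probability at least $1-e^{-c/\delta}$. For every Metropolis rule with reset probability ρ and every bounding chain for it,*
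$$\mathrm P\big(\text{coalescence within }e^{c/\delta}\text{ steps}\mid x\big)\le e^{-c/\delta}.$$
*In particular, read once coupling from the past takes at least $e^{c/\delta}$ expected steps, whatever the block length.*

*Proof.* The idea is to keep two very different states inside the bounding set.

Take $w^\pm$ from Lemma 3.1 and let $C_1=2+2k/\rho$. Choose $\eta\in(0,\rho/2)$ so small that $2C_1\eta<\|\Gamma w^--\Gamma w^+\|_\infty$ and
$$\int_0^\lambda(\Gamma w^++C_1\eta-w^-)_+\le\eta,\qquad\int_0^\lambda(w^+-\Gamma w^-+C_1\eta)_+\le\eta . \tag{4.2}$$
This is possible by dominated convergence. After division by η, the integrands are at most $C_1$ and tend to zero on $(0,\lambda)$, by (3.1).

By Lemma 2.1, assume the data are ε-regular, with ε to be chosen small. Condition on the sequence of indices.

For each $j$, start $Y_j^+$ from $\nu_{w^+}$, independently. Whenever $j$ is updated, move $Y_j^+$ by (4.1), using the same $(\omega,E)$ as the bounding chain but the fixed profile $w^+$. Define $Y_j^-$ likewise from $w^-$. At each step the variables $Y_1^+,\dots,Y_n^+$ are independent with law $\nu_{w^+}$, and similarly for $Y^-$.

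Put a *flag* on one of these chains when, at an update that is not a reset, the two sides of its test (4.1) differ by at most η. Remove the flag at the next reset. An update creates a flag with probability at most $2\eta$ and removes one with probability at least ρ. So each chain is flagged with probability at most $2\eta/\rho$ at every step. For a fixed sign, the flags are independent over $j$.

Apply Lemma 2.2(b) to $Y^\pm$, and Lemma 2.2(a) to independent Bernoulli variables of mean $2\eta/\rho$ that dominate the flags. There are $c_1,C_2>0$ such that, outside an event of probability $C_2n(H+1)e^{-c_1/\delta}$,
$$\|u_i(\cdot\,;Y^\pm)-\Gamma w^\pm\|_\infty\le\eta,\qquad\sum_jI_{ij}\mathbf 1\{Y_j^\pm\text{ flagged}\}\le\frac{2k\eta}\rho+\eta \tag{4.3}$$
for all $i$, both signs, and steps $0,\dots,H$. Suppose that (4.3) holds.

*Claim: at each of these steps, every unflagged $Y_j^\pm$ lies in $B_j$.*

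This is true initially. Suppose it is true at some step. Form $y^\pm\in B$ from $Y^\pm$ by replacing each flagged coordinate with any element of the corresponding $B_j$. By (4.3),
$$\|u_i(\cdot\,;y^\pm)-\Gamma w^\pm\|_\infty\le C_1\eta . \tag{4.4}$$
By (4.2), for either $w\in\{w^+,w^-\}$ and every interval $J\subseteq[0,\lambda]$,
$$\int_Ju_i(s;y^+)\,ds\le\int_Jw+\eta,\qquad\int_Ju_i(s;y^-)\,ds\ge\int_Jw-\eta . \tag{4.5}$$

Let $i$ be updated next. The sets $B_j$ with $j\ne i$ cannot shrink. If the update is a reset, both $Y_i^\pm$ and the $i$th coordinate of every state of $B$ move to the same value, so the claim persists.

Otherwise, let $Y$ be one of $Y_i^\pm$ that is unflagged after the update, and hence also before it. Replace the $i$th coordinates of $y^+$ and $y^-$ by the old value of $Y$. Both resulting states lie in $B$, because $B$ is a product. Both use the same proposal and correction as $Y$.

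The test for $Y$ is decided by a margin greater than η. By (4.5), whichever way the proposal points, at least one of the two states makes the same decision as $Y$. The new value of $Y$ therefore lies in the new $B_i$. This proves the claim.

It follows that (4.4) holds at all steps up to $H$. By the choice of η it forces $y^+\ne y^-$, so $B$ does not coalesce. Take $\varepsilon\le c_1/4$ and $H=\lfloor e^{c_1/(4\delta)}\rfloor$, and then take $c$ small. ∎

### 4.2. The upper bound

**Theorem 4.2.** *Let $\lambda<e^\pi-1$. There are $c,C>0$, depending only on λ, such that if $\delta\le c$ and $\log V\le c/\delta$, data from the model have the following property with probability at least $1-e^{-c/\delta}$. Algorithm 4.1 coalesces within $Cn\log n$ steps with probability at least $1/2$. With that block length, a perfect sample takes $O(n\log n)$ expected steps.*

The order $n\log n$ cannot be improved for this chain, since every index must be chosen at least once.

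*Proof.* Assume the data are ε-regular, with ε small. Run the algorithm in continuous time σ, updating each index at rate one. Resets, meaning updates with $E\ge\lambda$, then occur at each index at rate $e^{-\lambda}$.

Say that a statement holds *eventually* if there are constants $\sigma_0,c>0$ such that, for small enough ε and δ, it holds throughout $\sigma_0\le\sigma\le n$ except with probability $e^{-c/\delta}$. The constants may depend on tolerances in the statement.

A bound supplied by Lemma 2.2 at each fixed $\sigma\ge\sigma_0$ holds eventually, for all indices at once. To see this, note that after the bound first fails, there is no update for a further time $1/n$ with probability $1/e$. The chance of any failure is thus at most $en(n+1)$ times the largest chance of failure at a fixed time. Powers of $n\le e^{\varepsilon/\delta}$ are absorbed by taking ε small.

*Step 1: the profiles approach $u_*$.* For every $m$ and $\eta>0$, eventually
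$$w_m^--\eta\le u_i(\cdot\,;t^{\rm lo})\le u_i(\cdot\,;t^{\rm hi})\le w_m^++\eta\quad\text{for all }i. \tag{4.6}$$
This is trivial for $m=0$. Suppose it holds for $m$, with tolerance $\eta'$, from time $\sigma_0$. At that time start chains $Y_j=0$ and $Z_j=\lambda$. Drive them by the same updates, using the fixed profiles $\overline w=(w_m^++\eta')\wedge1$ and $\underline w=(w_m^--\eta')\vee0$ respectively. Monotonicity of φ gives
$$Y\le t^{\rm lo}\le t^{\rm hi}\le Z. \tag{4.7}$$
The pairs $(Y_j,Z_j)$ are independent and identically distributed. Because of resets, the marginal laws approach $\nu_{\overline w}$ and $\nu_{\underline w}$ at exponential rate $e^{-\lambda}$. Lemma 2.2(b) and the continuity of Γ give (4.6) for $m+1$, provided $\eta'$ is small enough.

Fix a small η, to be chosen below. By Corollary 3.1, eventually all the profiles in (4.6) are within η of $u_*$. From a time after which this holds, repeat the construction with $\overline w=(u_*+\eta)\wedge1$ and $\underline w=(u_*-\eta)\vee0$. Add independently started stationary chains $X_j$ with profile $u_*$, driven by the same updates. Then (4.7) holds, and $Y\le X\le Z$.

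The chains $Y_j$ and $Z_j$ meet at each reset and separate at rate at most $2\lambda\eta$. After a further constant time, therefore,
$$\mathrm P(Y_j\ne Z_j)\le C\eta . \tag{4.8}$$

*Step 2: a weight function.* The generator of one mark with profile $w$ is
$$\mathcal L_wf(t)=\frac1\lambda\int_0^\lambda\big(f(t')-f(t)\big)\exp\Big(-\int_t^{t\vee t'}w\Big)\,dt' .$$
Let $\psi=\sin(\tau-k/2)$. It has mean zero under $\nu_*$, and it is increasing because $k<\pi$. Define
$$G=\sum_{m\ge0}(\mathrm{Id}+\mathcal L_{u_*})^m\psi .$$
Resets make the series converge uniformly, and $\mathcal L_{u_*}G=-\psi$. Monotonicity of φ makes $G$ increasing. The equation $\mathcal L_{u_*}G=-\psi$ expresses $G(t)$ in terms of smooth functions and indefinite integrals involving $G$, so $G$ is smooth.

For $\|w-u_*\|_\infty\le\eta$, the function $\mathcal L_wG$ is Lipschitz, and almost everywhere
$$\lambda(\mathcal L_wG)'(t)=-G'(t)\Big(t+\int_t^\lambda e^{-\int_t^{t'}w}dt'\Big)+w(t)\int_t^\lambda\big(G(t')-G(t)\big)e^{-\int_t^{t'}w}dt' .$$
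Comparison with $w=u_*$ gives
$$(\mathcal L_wG)'\le-\psi'+C\eta . \tag{4.9}$$
If also $\tilde w\ge w$, the inequality $1-e^{-a}\le a$ gives
$$(\mathcal L_w-\mathcal L_{\tilde w})G(t)\le e^{\lambda\eta}\int_0^\lambda\Omega(t,s)\,(\tilde w-w)(s)\,ds, \tag{4.10}$$
where
$$\Omega(t,s)=\frac{\mathbf 1\{t<s\}}\lambda\int_s^\lambda\big(G(t')-G(t)\big)\frac{1+t}{1+t'}\,dt' .$$

Let $\bar\Omega(s)=\int\Omega(t,s)\,\nu_*(dt)$. By reversibility, moves within $[0,s]$ cancel in $\int_0^s\mathcal L_{u_*}G\,d\nu_*$, leaving $\bar\Omega(s)$. Thus
$$\bar\Omega(s)=-\int_0^s\psi\,d\nu_*=\frac{\cos(\tau(s)-k/2)-\cos(k/2)}k .$$
With $\kappa=\cos(k/2)/(1+\lambda)>0$, it follows that
$$k\,u_*\bar\Omega=\psi'-u_*\cos(k/2)\le\psi'-\kappa . \tag{4.11}$$

*Step 3: the influence of one mark.* A union bound gives
$$u_i(s;t^{\rm hi})-u_i(s;t^{\rm lo})\le\sum_{j\ne i}\mathbf 1\{t_j^{\rm lo}<s\le t_j^{\rm hi}\}\,c_{ij}(s), \tag{4.12}$$
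where
$$c_{ij}(s)=\int K(x_i,y)K(x_j,y)\prod_{l\ne i,j:\ t_l^{\rm hi}<s}\big(1-K(x_l,y)\big)\,\mu(dy)\le I_{ij}.$$
Since $c_{ij}=c_{ji}$, the total weighted influence of $j$ is
$$W_j(s):=\sum_{i\ne j}\Omega(t_i^{\rm lo},s)\,c_{ij}(s)=\Big\langle\sum_{i\in A}\Omega(t_i^{\rm lo},s)\,\mathbf 1\{t_l^{\rm hi}\ge s\text{ for all }l\in A\setminus\{i\}\}\Big\rangle_j .$$

Divide $[0,\lambda]$ into cells of length at most η. For a cell $[s_1,s_2]$, let $\Omega^*(t)$ be the supremum of $\Omega(t,\cdot)$ over the cell. The function $\Omega(t,\cdot)$ is bounded and uniformly Lipschitz apart from its jump at $t$. Hence $\int\Omega^*d\nu_*\le\bar\Omega(s)+C\eta$ throughout the cell.

By (4.7), for $s$ in the cell,
$$W_j(s)\le\Big\langle\sum_{i\in A}\big(\Omega^*(X_i)+\|\Omega\|_\infty\mathbf 1\{Y_i\ne Z_i\}\big)\,\mathbf 1\{Z_l\ge s_1\text{ for all }l\in A\setminus\{i\}\}\Big\rangle_j .$$
The quantity being averaged is at most $C\,\#A$. So Lemma 2.2(a) applies, after scaling, to the triples $(X_i,Y_i,Z_i)$. By the Mecke formula and (4.8), the Poisson mean is at most
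$$k\Big(\int\Omega^*d\nu_*+C\eta\Big)e^{-k\mathrm P(Z_1<s_1)}\le k\,u_*(s)\bar\Omega(s)+C\eta .$$
Together with (4.11), this shows that eventually
$$W_j(s)\le\psi'(s)-\kappa+C\eta\quad\text{for all }j\text{ and }s. \tag{4.13}$$

*Step 4: contraction.* Call a pair of bounds *good* if all its profiles are within η of $u_*$ and (4.13) holds. Put
$$\Phi=\sum_j\big(G(t_j^{\rm hi})-G(t_j^{\rm lo})\big),\qquad\Delta=\sum_j(t_j^{\rm hi}-t_j^{\rm lo}),\qquad N=\#\{j:t_j^{\rm lo}\ne t_j^{\rm hi}\}.$$
With $w=u_i(\cdot\,;t^{\rm lo})$ and $\tilde w=u_i(\cdot\,;t^{\rm hi})$, index $i$ contributes
$$\big[\mathcal L_wG(t_i^{\rm hi})-\mathcal L_wG(t_i^{\rm lo})\big]+(\mathcal L_w-\mathcal L_{\tilde w})G(t_i^{\rm lo})$$
to the drift of Φ. By (4.9), (4.10), (4.12) and (4.13), the drift at a good pair is at most
$$\sum_j\int_{t_j^{\rm lo}}^{t_j^{\rm hi}}\big(-\psi'+C\eta+e^{\lambda\eta}W_j\big)\,ds\le-(\kappa-C\eta)\Delta .$$
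Fix η so that this is at most $-\kappa\Delta/2$.

Each index counted by $N$ is removed at rate at least $e^{-\lambda}$. By (4.12), indices are added at total rate at most $(k+1)\Delta$. Since $\Phi\le C\Delta$, the function
$$\Psi=\Phi+\frac{\kappa N}{4(k+1)}$$
has drift at most $-c_2\Psi$ at good pairs, for some $c_2>0$. Also $\Psi\le Cn$, and $\Psi\ge\kappa/(4(k+1))$ until coalescence.

The bounds are eventually good, say from time $\sigma_1$. Stop the process when they first cease to be good after $\sigma_1$, and apply Markov's inequality. For $\sigma_1+\sigma\le n$,
$$\mathrm P(\text{no coalescence by }\sigma_1+\sigma)\le Cne^{-c_2\sigma}+e^{-c/\delta}.$$
Recall that $n\ge(k-\varepsilon)/\delta$ is large. Taking σ to be a suitable multiple of $\log n$ makes the right side at most $1/4$.

The number of steps by then exceeds $4n(\sigma_1+\sigma)$ with probability at most $1/4$, and coalesced bounds stay together. Lemma 2.1 completes the proof. ∎

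## 5. Applications

In this section λ and ρ are fixed, and the data are drawn at intensity λ.

### 5.1. Hard cores

Let $\mathcal S$ be a $d$-dimensional torus of side $\ell R$, with $\ell\ge4$. Take $K=\mathbf 1\{\mathrm{dist}<R\}$, and let μ be Lebesgue measure divided by the volume of an $R$-ball. This is the homogeneous Matérn III process.

If two centres are at distance $rR<2R$, the intersection of their balls lies in a ball of radius $R\sqrt{1-r^2/4}$. So $I\le(3/4)^{d/2}$ for $r\ge1$, and the integral in (2.1) is at most
$$\int_0^1d\,r^{d-1}(1-r^2/4)^{d/2}\,dr\le d\,(3/4)^{(d-1)/2}=:\delta .$$
Since $\sqrt{4/3}>1.15$ and $\log V=d\log\ell+O(d\log d)$, Theorems 4.1 and 4.2 give the following.

**Corollary 5.1.** *Let $d\to\infty$ with $4\le\ell\le\exp(1.1^d)$. With probability tending to one over the data:*

*(a) if $\lambda<e^\pi-1$, the sampler of [8], with a suitable block length, takes $O(n\log n)$ expected steps;*

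*(b) if $\lambda>e^\pi-1$, every sampler covered by Theorem 4.1 takes at least $\exp(1.15^d)$ expected steps, which exceeds every fixed power of $n$.*

The product estimator of [8], run up to the true intensity, calls the sampler at that intensity. It therefore inherits the lower bound.

### 5.2. Probabilistic thinning in the plane

Let $\mathcal S$ be a two-dimensional torus of fixed side $\ell R$, with $\ell\ge4$. Take $K=p\,\mathbf 1\{\mathrm{dist}<R\}$ with $p\le1/2$, as in [15]. Here μ is area divided by $p\pi R^2$. So $V=\ell^2/(\pi p)$, and (2.1) holds with $\delta=p$. Moreover $n\le2\lambda V$ with probability tending to one as $p\to0$.

**Corollary 5.2.** *Let $p\to0$. With probability tending to one over the data, Algorithm 4.1 yields a perfect sample in $O(n\log n)$ expected steps if $\lambda<e^\pi-1$. If $\lambda>e^\pi-1$, every sampler covered by Theorem 4.1 takes at least $e^{cn}$ expected steps, where $c=c(\lambda,\rho,\ell)>0$.*

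### 5.3. Acceptance/Rejection above the threshold

In the planar example the transition is artificial in the sense of [7]. Convexity of the energy in (2.2) gives a rejection sampler that is unaffected by it. A related role of positive definiteness for Gibbs processes is studied in [3].

**Theorem 5.1.** *In the setting of Section 5.2, fix any $\lambda>0$ and $\theta\in(0,1)$. There is a rejection sampler for $h(\cdot\mid x)$ with independent proposed marks such that, with probability at least $1-\theta$ over the data, its expected number of trials is at most $\exp(C\ell^2/\theta)$, uniformly in $p$.*

*Proof.* Let $\beta=-p^{-1}\log(1-p)\in[1,1+p]$, and put
$$N(y,s)=\sum_jK(x_j,y)\mathbf 1\{t_j<s\},\qquad\chi(a)=e^{-a}-1+a\ge0 .$$
The product in (2.2) equals
$$e^{-\beta N}=u_*\{1+\tau-\beta N+\chi(\beta N-\tau)\}.$$
Integrating the linear term gives
$$h(t\mid x)\propto e^{-\mathcal R(t)}\prod_j(1+t_j)^{-\beta},\qquad\mathcal R(t)=\int_0^\lambda\!\!\int_{\mathcal S}u_*\,\chi(\beta N-\tau)\,d\mu\,ds\ge0 .$$
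Propose independent marks with density proportional to $(1+t)^{-\beta}$, and accept with probability $e^{-\mathcal R(t)}$. The output has law $h$.

Let $\bar N(y)=\sum_jK(x_j,y)$. While the data are generated, this sum has jumps at most $p$ and compensator $\int m_s(y)\,ds$, in the notation of Lemma 2.1. Here $m_s=g_s^1$, because $K<1$. So (2.5) with $r=2$ gives $\mathrm E(\bar N(y)-k)^2\le Cp$.

Given the data, under the proposal $N(y,s)$ has mean $\bar N(y)(\tau/k+O(p))$ and variance at most $p\bar N(y)$. Averaging over data and proposal gives $\mathrm E(\beta N-\tau)^2\le Cp$. Since $\chi(a)\le e^ka^2/2$ for $a\ge-k$,
$$\mathrm E\mathcal R\le CpV\le C\ell^2 .$$
By Markov's inequality, $\mathrm E(\mathcal R\mid x)\le C\ell^2/\theta$ with probability at least $1-\theta$. For such data, Jensen's inequality bounds the acceptance probability below by $\exp(-C\ell^2/\theta)$. ∎

Acceptance can be decided by the device used in [8]: check that a unit rate Poisson process has no point under the graph of the integrand of $\mathcal R$. That integrand is at most $1+\beta pn$. For fixed ℓ and $n\le2\lambda V$, a trial therefore costs $O(p^{-2})$ expected operations. Above the threshold, the bounding chains of Theorem 4.1 need $e^{c/p}$ steps.

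## 6. Discussion

When overlaps are small, the range of the Huber–Wolpert sampler is governed by $k=\log(1+\lambda)$, the mean number of other seen points competing for a location near a given one. The sampler is fast for $k<\pi$. For $k>\pi$, two different populations of time marks sustain each other inside any product set that bounds the chain. They arise from the conditional distributions themselves, which is why changing the proposal within Definition 4.1 does not remove them.

Several questions remain open:

- **Hard discs in the plane.** Their overlap is not small, and nothing here contradicts the running times measured in [8]. The fitted intensities there are about $0.14$ and $0.11$ in the present units.
- **Larger windows and other intensities.** The theorems require $\log V\le c/\delta$ and use the same λ for the data and the sampler. They do not give the running time at $\lambda=e^\pi-1$.
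- **Other algorithms.** Theorem 4.1 does not bound the mixing time of the underlying chain. Nor does it cover block updates or proposals that inspect neighbouring marks. It would be useful to know whether one of these, or an analogue of Theorem 5.1, passes the threshold for hard balls.
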